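# Muon Learns Redundant Features That Adam and SGD Can Miss: An Isometry Theorem for Two-Layer Networks on Symmetric Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruan et al. (2026) observed that Muon produces more robust and more transferable features than Adam and SGD. Their theory concerns a linear classifier, which has no hidden layer. We study a two-layer network with a smooth convex activation and a fixed output layer. The input is a bounded signal of fixed dimension, with Gaussian noise in the remaining directions of $\mathbb R^d$. We call a signal component *hidden* if it has an irreducible symmetry and is absent from some class.

We analyze Muon with momentum, weight decay and fixed-scale Newton–Schulz iterations, at width, batch size and step count polynomial in $d$. At a random checkpoint and for large $d$, the first layer is nearly an isometry on all hidden components and nearly vanishes on each noise direction. This holds even if another feature already determines the label. As a result, a linear probe learns new classes that differ in hidden components from a number of examples independent of $d$.

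On an explicit task with a linear shortcut and $n$ hidden features per class, Muon attains a robust radius of the optimal order $\sqrt n$. On the same task, at infinite width and with population gradients, SGD and AdamW have radius $O(1)$ and do not learn the hidden features. This holds for all hyperparameters, as long as the loss stays above $e^{-d^{1/3}}$ and the weights stay below $e^{d^{1/3}}$.

## 1 Introduction

Muon (Jordan et al., 2024) replaces the momentum of each weight matrix by an approximation of its polar factor. Ruan et al. (2026) found that this affects the quality of the trained model as well as the speed of training. Their Muon models tolerate corrupted inputs better, adapt better to new tasks, and have hidden states of higher effective rank.

As an explanation, they prove that Muon gives a linear classifier on hierarchical features a larger logit margin and a higher effective rank at matched loss. Those theorems involve no corrupted input and no downstream task. High rank also cannot be the whole explanation, since a random matrix has high rank. A useful layer must amplify informative directions and leave irrelevant ones small. We therefore ask:

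> When a nonlinear network can fit its labels with one easy feature, does Muon also pick the other informative features out of the noise? Does this give robustness and transfer that tuning Adam or SGD cannot give?

We answer these questions for two-layer networks with a fixed output layer, as $d\to\infty$ with the signal held fixed. The features in question have an irreducible symmetry and are absent from at least one class. Examples are XOR features, slab features, and the subclasses in the model of Ruan et al. when only coarse labels are given. Our results for Muon use a fixed Newton–Schulz scale, polynomial resources and a random checkpoint.

First, we identify **what Muon learns** (Theorem 1). The Gram matrix of the first layer approaches the identity on every such feature and zero on the noise. The limiting error decays geometrically in the number of Newton–Schulz iterations. The feature weights grow from order $d^{-1/2}$ to order one, so training leaves the kernel regime.

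Second, we deduce **transferability** (Theorem 2). A linear probe learns any fixed set of new classes that differ in these features from $O(1)$ examples.

Finally, we prove a **separation** on an explicit task with a linear shortcut (Theorems 3 and 4). Muon is optimally robust up to a constant. At infinite width and with population gradients, a broad class of entrywise optimizers misclassifies every input whose shortcut is reversed. This holds at each loss level between $e^{-d^{1/3}}$ and $1/2$, unless the weights become exponentially large.

> In this model, Muon gives each hidden feature full weight whether or not the training labels need it. Adam and SGD can stop at the shortcut.

## 2 Related Work

**Advantage of Muon.** The closest work is Ruan et al. (2026). In their linear model the Muon weight is a multiple of a partial isometry, and Theorem 1 is a nonlinear counterpart of that fact. Spectral updates also learn modes at equal rates in deep linear networks, linear attention and matrix factorization (Vasudeva et al., 2025a; Dragutinović et al., 2026; Rhee et al., 2026). Dragutinović et al. study competing features in a nonlinear network experimentally. Muon's behavior can change with small batches (Jacobs and Burkholz, 2026) and with the amount of pretraining data (Li et al., 2026).

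**Muon in nonlinear networks.** Gronich and Vardi (2026) obtain KKT conditions for the spectral margin, assuming directional convergence. Roy and Chakraborty (2026) bound the training loss of two-layer networks. Peyré (2026) describes mean-field Muon as a metric gradient flow. These results do not identify which features are learned.

**Shortcuts and robustness.** Gradient methods can prefer a linear feature to a slab (Shah et al., 2020) or to an XOR (LaBonte and Muthukumar, 2026). Vasudeva et al. (2025b) show that Adam resists this bias in a two-dimensional model whose features occupy separate coordinates. In our task the features share coordinates. Gradient descent is also non-robust on clustered data (Frei et al., 2023), where known remedies change the activation (Min and Vidal, 2024) or add finer labels (Li et al., 2025). We change only the optimizer.

**Proof techniques.** Our energy function is a variant of those of Chen et al. (2024, 2025). Mean-field symmetry is used as in Hajjar and Chizat (2023), and the finite-width coupling follows Mei et al. (2019). Our logarithmic potential resembles the average Lyapunov functions that rule out extinction in population dynamics (Hofbauer and Sigmund, 1998). We use it to bound Muon's amplification factor.

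## 3 Preliminaries

**Adam and other entrywise optimizers.** Let $g_0,\dots,g_k$ be the negative gradients of a scalar weight $w$. An *entrywise optimizer* applies the same rule to every weight:
$$w_{k+1}=\lambda_kw_k+U_k(g_0,\dots,g_k),\qquad \lambda_k\in[0,1].$$
Here $U_k$ is odd and measurable. We require that, whenever two positive histories $g,g'$ agree entry by entry up to a factor $t\ge1$,
$$0\le U_k(g')\le t^2U_k(g).\tag{1}$$
Adam satisfies (1), because its numerator and its denominator each change by a factor of at most $t$. So do SGD with momentum, RMSProp, Adagrad, sign descent and Lion. All learning-rate schedules are allowed, and $\lambda_k$ represents decoupled weight decay.

**Muon.** A *filter of resolution* $\tau\in(0,1]$ is a function $\psi(s)=s\,q(s^2)$ on $[0,\infty)$, with $q$ Lipschitz, such that
$$\psi\text{ is nondecreasing and }\tau^{-1}\text{-Lipschitz},\qquad \frac{s}{s+\tau}\le\psi(s)\le1.\tag{2}$$
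It acts on singular values through $\psi(M)=M\,q(M^\top M)$.

One example is the damped polar map $s/\sqrt{s^2+\tau^2}$. Another is $N$ Newton–Schulz iterations $x\mapsto(3x-x^3)/2$, started at $\min(s/s_{\max},1)$ for a fixed scale $s_{\max}$. Its resolution is $\tau=s_{\max}(2/3)^N$ (Lemma 11).

With negative minibatch gradients $\hat G_k$, momentum $\beta\in[0,1)$ and $M_{-1}=0$, Muon with unit weight decay is
$$M_k=\beta M_{k-1}+(1-\beta)\hat G_k,\qquad W_{k+1}=(1-\eta)W_k+\eta\,\psi(M_k).\tag{3}$$

## 4 Feature Learning in Two-Layer Networks

### 4.1 A Classification Model with Hidden Components

**Data model.** Fix an $r$-dimensional space with an orthogonal decomposition $V=V_0\oplus V_1\oplus\dots\oplus V_J$. Fix a law of $(z,y)\in V\times[K]$ with $\|z\|\le R$, in which every class has positive probability. Embed $V$ isometrically in $\mathbb R^d$. The input is
$$x=z+\xi,$$
where $\xi$ is standard Gaussian on $V^\perp$ and independent of $(z,y)$. The learner does not know these subspaces.

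Put $H=V_1\oplus\dots\oplus V_J$. Write $P_i,P_H,P_V,P_\perp$ for the orthogonal projections, and $z_i=P_iz$.

**Assumption 1 (Hidden components).** For each $i\ge1$, $z_i$ is not almost surely zero, and:

- (a) A compact group $\mathcal G_i$ of orthogonal maps acts irreducibly on $V_i$ with no nonzero fixed vector. Applying it to $z_i$ alone preserves the law of $(z,y)$.
- (b) There is a class $\bar y_i$ on which $z_i=0$ almost surely.

By (a), a hidden component has mean zero in every class. The component $z_0$ needs no symmetry and may determine the label by itself. Here are three examples.

- **Subclasses.** Take the features $[a e_g,\,b e_{g,l}]$ of Ruan et al., labeled only by the block $g$. Let $V_g$ consist of the zero-sum combinations of the $e_{g,l}$, and let $\mathcal G_g$ permute the subclasses.
- **Slabs.** Take a coordinate that is a random sign in one class and zero in the other (Shah et al., 2020).
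- **XOR.** If $y=x_1x_2$ for uniform signs, then $x_1+x_2$ and $x_1-x_2$ are hidden components.

**Classification model.** The logits and the hidden state are
$$f_W(x)=\frac\kappa m\sum_{j=1}^m a_j\,\sigma(w_j\cdot x),\qquad h_W(x)=\frac1{\sqrt m}\big(\sigma(w_j\cdot x)\big)_{j\le m}.$$
Here $\kappa>0$ is fixed and $W$ has rows $w_j/\sqrt m$. The activation is $C^2$, with $0<\sigma'\le1$ and with $\sigma''$ positive and bounded. Softplus, $\log(1+e^t)$, is an example.

The $a_j$ are uniform on the nonconstant vectors of $\{\pm1\}^K$ and stay fixed. The $w_j$ start uniformly on the unit sphere. All these draws are independent. The loss is $\mathcal L(W)=-\mathbb E\log p_y(x)$, where $p=\mathrm{softmax}(f_W)$.

**Training dynamics.** We run (3) for $\lceil\eta^{-1}\log d\rceil$ steps, with $B$ fresh examples per step. The checkpoint $\hat W$ is the iterate at a uniformly random step. We allow $m=\infty$ and $B=\infty$. All limits are as $d\to\infty$.

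### 4.2 Theoretical Results

**Theorem 1 (Muon learns an isometry of the hidden components).** Under Assumption 1, there is a constant $C$, depending only on the law of $(z,y)$, $\sigma$ and $\kappa$, with the following property. For every filter of resolution $\tau$ and every $\beta\in[0,1)$, there is an $A$ independent of $d$ such that, if $m,B,\eta^{-1}\ge d^A$, then
$$\mathbb E\big\|\hat W^\top\hat W(I-P_0)-P_H\big\|_{\rm op}\le C\sqrt\tau+o(1),\qquad \mathbb E\|\hat WP_\perp\|_{\rm op}^2=O(1/d).$$

Initially every direction has gain about $d^{-1/2}$. Muon raises all hidden directions to gain about one, which is the maximum that weight decay allows. The noise directions stay at their initial order. The strengths and frequencies of the features affect the constants but not the limit $P_H$.

**Theorem 2 (Few-shot transfer).** Assume the setting of Theorem 1. Fix $\delta\in(0,1)$ and let $\tau\le c\delta^2$, where $c$ depends only on the law of $(z,y)$, $\sigma$ and $\kappa$. Fix prototypes $z^{(1)},\dots,z^{(K')}\in V$ with distinct projections on $H$, and let downstream class $l$ have inputs $z^{(l)}+\xi$. There are $\gamma>0$ and $N'$, both independent of $d$, such that:

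1. With probability at least $1-\delta-o(1)$, the class means of $h_{\hat W}$ are pairwise at distance at least $\gamma$.
2. The nearest-class-mean probe on $h_{\hat W}$, fitted with $N'$ examples per class, has expected error at most $\delta+o(1)$.

This probe is linear, and the prototypes need not occur in pretraining. On raw inputs the same probe needs order $d$ examples.

To compare optimizers we use the following **shortcut task**, with softplus activation. Let $V$ be spanned by the first $4n$ coordinate vectors, and put $v_0=(4n)^{-1/2}\sum_{l\le4n}e_l$. Name the $2n$ vectors $(e_{2l-1}-e_{2l})/\sqrt2$, in order, $v_{+,1},\dots,v_{+,n},v_{-,1},\dots,v_{-,n}$. For independent uniform signs $y,\varepsilon_1,\dots,\varepsilon_n$, set
$$z=\mu y\,v_0+\sum_{l=1}^n\varepsilon_l\,v_{y,l},\qquad\mu=50.\tag{4}$$
Assumption 1 holds for $V_\pm=\mathrm{span}\{v_{\pm,l}\}_l$ under signed permutations of these bases.

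**Theorem 3 (Robustness of Muon).** There are absolute constants $c,C>0$ such that the following holds on task (4). Let $\delta\in(0,1)$, $n\ge C/\delta^2$ and $\tau\le\tau_0(n,\kappa,\delta)$, and train as in Theorem 1. With probability at least $1-\delta-o(1)$ over training and a test pair $(x,y)$, the logit of $y$ exceeds the other logit by at least $c\kappa\delta\sqrt n$ at every $x'$ with
$$\|x'-x\|\le c\delta\sqrt n.$$

The order $\sqrt n$ is optimal. The two classes can be coupled at distance $\sqrt{4\mu^2+2n}$, so no classifier has robust accuracy above $1/2$ at half that radius.

**Theorem 4 (Entrywise optimizers stop at the shortcut).** Fix $n$ and $\kappa$, and let $d\ge d_0(n,\kappa)$. Run any entrywise optimizer on task (4) with $m=B=\infty$, from the same initialization. Suppose that, up to and including step $k$, the loss is at least $e^{-d^{1/3}}$ and every neuron has norm at most $e^{d^{1/3}}$. If $\mathcal L(W_k)\le1/2$, then:

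1. $\|W_kP_H\|_F\le C(n,\kappa)\,d^{-1/2}\log(1/\mathcal L(W_k))$.
2. The network misclassifies $x-2\mu y\,v_0$ for every $(x,y)$ in the support of the data.

Theorems 1–3 include $m=B=\infty$, so the comparison uses the same network and data. For large $n$, reversing the shortcut leaves Muon with accuracy at least $1-\delta-o(1)$ and the entrywise optimizers with accuracy zero.

Part 1 also separates the probe margins. At a fixed loss, prototypes that differ only in $H$ have class means $O(d^{-1/2})$ apart, against $\Omega(1)$ for Muon.

A stronger shortcut gives a rank separation with no restriction on width, batch size or time.

**Proposition 5 (Finite networks).** Take $\mu\ge3\sqrt n$ in (4). For every entrywise optimizer, width, batch size and step $k$, the learned part $\tilde W_k=W_k-\lambda_0\cdots\lambda_{k-1}W_0$ satisfies
$$\|\tilde W_kP_V\|_F\le9\|\tilde W_kv_0\|.$$

Thus $\tilde W_kP_V$ has stable rank at most $81$. Theorem 1 applies to this task as well. For small $\tau$ it gives Muon $2n$ singular values near one on $V$, and none above one.

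### 4.3 Proof Sketch

We outline Theorem 1. Full proofs are in the appendices.

**Step 1: Each component has its own amplification factor.** At infinite width, symmetry makes the gradient's Gram matrix equal to a scalar $s_i^2$ on $V_i$. Muon multiplies that part of the gradient by $q_i=\psi(s_i)/s_i$.

**Step 2: Some neurons always gain from a hidden component.** Consider the neurons that vote against $\bar y_i$ and for all other classes. By convexity, their gradient in $V_i$ points outward. An energy bound limits their noise weights, and this keeps their average outward rate above $c\sqrt\tau$.

**Step 3: The amplification cannot stay large.** The mean logarithm of these neurons' norms in $V_i$ grows at rate at least $c\sqrt\tau q_i-1$, yet it is bounded above. So $q_i=O(\tau^{-1/2})$ on average. Since $1-\psi(s_i)\le\tau q_i$, the update is nearly an isometry on $V_i$. The energy bound shows that the weight is close to the update at most times.

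## 5 Conclusion

In our model, Muon learns every hidden component with equal gain while the noise directions stay small. This yields few-shot transfer and, on a shortcut task, a robust radius of optimal order that entrywise optimizers do not reach.

The results have several limitations. They need Assumption 1, isotropic noise and a fixed output layer. The exponent $A$ is not optimized and depends on the task and the filter. Deployed Muon rescales by the current Frobenius norm and uses a tuned quintic, whereas our filter is fixed and monotone. Theorem 4 is proved only at infinite width with population gradients, and for Adam it relies on the choice of coordinates.

## A Notations

**Constants.** Unless stated otherwise, $c,C>0$ depend only on the law of $(z,y)$, $\sigma$ and $\kappa$. Constants $D$ may also depend on the filter and on $\beta$. None depends on $d$, which is assumed large.

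**Neurons.** A neuron is indexed by its output vector and initial weight, $\omega=(a,w^0)$. We write $\mathbb E_\omega$ for the average over neurons. At infinite width, $W$ is the operator $v\mapsto w(\omega)\cdot v$ from $\mathbb R^d$ to $L^2(\omega)$. At every width,
$$W^\top W=\mathbb E_\omega ww^\top,\qquad\|W\|_F^2=\mathbb E_\omega\|w\|^2.$$
The negative gradient $G(W)$ has neuron vectors
$$g=\kappa\,\mathbb E\big[\langle a,e_y-p(x)\rangle\,\sigma'(w\cdot x)\,x\big].$$

**The flow.** By Lemma 10, the infinite-width equation
$$\dot W=O-W,\qquad O=\psi(G(W)),\tag{5}$$
has a unique global solution $W(t)$. For each neuron it reads $\dot w=o-w$, with $o=q(G^\top G)g$. Since $W(t)$ is an average of $W(0)$ and past values of $O$,
$$\|W(t)\|_{\rm op}\le1,\qquad\|w\|\le D,\qquad\|o\|\le D.$$
Likewise $\|W_k\|_{\rm op}\le1$ for the iterates (3).

**The checkpoint.** Put $T=\eta\lceil\eta^{-1}\log d\rceil$. We draw $t$ uniformly from $[0,T)$ and take $\hat W=W_{\lfloor t/\eta\rfloor}$. The average over $t$ is $\mathbb E_t$. The matrix $\bar W(t)$ has rows $w(t,\omega_j)/\sqrt m$, where the $\omega_j$ index the neurons of the finite network. Define $\bar G$ and $\bar O$ in the same way. For $m=\infty$ the bars have no effect.

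## B Proofs of Theorems

### B.1 Proof of Theorem 1

We use four propositions about the flow, proved in Appendix C.

**Proposition 6 (Symmetry).** The law of $(a,w(t))$ and the function $f_{W(t)}$ are invariant under every $\mathcal G_i$ and under orthogonal maps of $V^\perp$. The matrices $W^\top W$ and $G^\top G$ are block diagonal, and scalar on each of $V_1,\dots,V_J,V^\perp$.

**Proposition 7 (Energy).** At all times $\mathcal L(W(t))\le C$ and $\|W(t)\|_F^2\le C/\tau$. Also $\int_0^\infty\|W-O\|_F^2\,dt\le C/\tau$.

**Proposition 8 (Outward gradient).** Let $\Omega_i$ be the set of neurons whose vector $a$ equals $-1$ at $\bar y_i$ and $+1$ elsewhere. Put $u=P_iw$. At all times, $u\ne0$ and $u\cdot g\ge0$ almost everywhere on $\Omega_i$, and
$$\mathbb E_\omega\big[u\cdot g/\|u\|^2\,\big|\,\Omega_i\big]\ge c\sqrt\tau.$$

**Proposition 9 (Tracking).** For $A$ large enough, uniformly in $t<T$, each of
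$$\|W_{\lfloor t/\eta\rfloor}-\bar W(t)\|_F,\qquad\|\bar W(t)^\top\bar W(t)-W(t)^\top W(t)\|_F,\qquad\|f_{\bar W(t)}-f_{W(t)}\|_{L^2(x)}$$
has expectation at most $1/d$.

**Step 1: Reduction to scalar amplification factors.** Let $s_i(t)^2$ be the value of $G^\top G$ on $V_i$, and put $q_i=q(s_i^2)$. By Proposition 6,
$$P_io=q_iP_ig,\qquad O^\top OP_i=\psi(s_i)^2P_i.$$
By (2),
$$1-\psi(s_i)\le\frac\tau{s_i+\tau}\le\tau q_i.\tag{6}$$

**Step 2: The logarithmic potential.** On $\Omega_i$ we have $\frac d{dt}\log\|u\|=q_i\,u\cdot g/\|u\|^2-1$. Uniform initialization on the sphere gives
$$\mathbb E_\omega[\log\|u(0)\|\mid\Omega_i]\ge-\tfrac12\log d-C.$$
Jensen's inequality and $\|W\|_{\rm op}\le1$ give $\mathbb E_\omega[\log\|u(T)\|\mid\Omega_i]\le C$. Integrating in time, we obtain
$$\mathbb E_t\Big[q_i\,\mathbb E_\omega\big[u\cdot g/\|u\|^2\mid\Omega_i\big]\Big]\le1+\frac{\frac12\log d+C}{T}\le2.\tag{7}$$
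Proposition 8 and (6) now yield
$$\mathbb E_t[1-\psi(s_i)]\le C\sqrt\tau.\tag{8}$$

**Step 3: From updates to weights.** We have $\|W^\top W-O^\top O\|_{\rm op}\le2\|W-O\|_F$. Propositions 6 and 7 give
$$\mathbb E_t\|W-O\|_F^2\le\frac C{\tau T}=o(1),\qquad\|WP_\perp\|_{\rm op}^2\le\frac{C}{\tau(d-r)}.\tag{9}$$
Together with (8), these prove both claims for $W(t)$. By Proposition 9, $\mathbb E\|\hat W^\top\hat W-W(t)^\top W(t)\|_F\le D/d$, so they hold for $\hat W$. ∎

### B.2 Proof of Theorem 2

**Step 1: The class means are separated.** By Appendix B.1 and Markov's inequality, with probability at least $1-\delta/2-o(1)$ the $H$-block of $W(t)^\top W(t)$ is at least $\frac12I$. Block diagonality then gives $\|W(t)v\|^2\ge\frac12\|P_Hv\|^2$ for all $v$. By Proposition 9, we may assume that the same bound holds for $\bar W=\bar W(t)$ up to $o(1)\|v\|^2$, and that $\|\bar WP_\perp\|_{\rm op}=o(1)$.

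Let $h_l=\mathbb E_\xi h_{\bar W}(z^{(l)}+\xi)$ and $R'=\max_l\|z^{(l)}\|$. Since $w\cdot\xi$ is symmetric, the map $s\mapsto\mathbb E\sigma(s+w\cdot\xi)$ has derivative at least $\sigma'(s)/2$. As $\|w\|\le D$, for $l\ne l'$ we get
$$\|h_l-h_{l'}\|\ge\tfrac12\sigma'(-DR')\,\|\bar W(z^{(l)}-z^{(l')})\|\ge3\gamma,$$
with $\gamma>0$ independent of $d$.

**Step 2: The noise does not affect the probe.** Put $\zeta=h_{\bar W}(z^{(l)}+\xi)-h_l$. By the Gaussian Poincaré inequality, its covariance has trace at most $\|\bar W\|_F^2\le D$ and operator norm at most $\|\bar WP_\perp\|_{\rm op}^2=o(1)$.

Take $N'\ge2K'D/(\delta\gamma^2)$. With probability at least $1-\delta/2$, every empirical mean $\hat h_{l'}$ is within $\gamma$ of $h_{l'}$. For an independent test point of class $l$,
$$\|h_l+\zeta-\hat h_{l'}\|^2-\|\zeta\|^2=\|h_l-\hat h_{l'}\|^2+2\langle\zeta,h_l-\hat h_{l'}\rangle.$$
The last term tends to zero in probability. The first term on the right is at most $\gamma^2$ for $l'=l$, and at least $4\gamma^2$ otherwise. So the probe is correct.

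Finally, $\mathbb E_\xi\|h_{\hat W}(x)-h_{\bar W}(x)\|^2\le(R'^2+1)\|\hat W-\bar W\|_F^2$ for downstream inputs $x$. Replacing $\bar W$ by $\hat W$ therefore changes all the distances above by $o(1)$ in probability. ∎

### B.3 Identities for the Shortcut Task

Task (4) has three kinds of symmetry:

- exchanging the two coordinates of a pair, which negates one $v_{\pm,l}$;
- negating $\xi$;
- exchanging the two halves of the signal coordinates and negating them, together with $y\mapsto-y$ and $a\mapsto-a$.

All are signed permutations. At $m=B=\infty$, entrywise optimizers preserve them by induction, because $U_k$ is odd. The flow (5) preserves them by the argument of Proposition 6.

Call a neuron *positive* if it votes for $y=+1$, and let $\mathbb E_+$ average over such neurons. For a positive neuron write
$$b=w\cdot v_0,\quad u=(w\cdot v_{+,l})_l,\quad u'=(w\cdot v_{-,l})_l,\quad\nu=w\cdot\xi,\quad\rho=\|P_\perp w\|.$$
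Let $F$ be the logit of $+1$ minus the logit of $-1$. Consider $x=\theta y v_0+\sum_l\varepsilon_lv_{y,l}+\xi$, for any real $\theta$. The symmetries and the identity $\sigma(s)-\sigma(-s)=s$ give
$$yF(x)=\kappa\theta\,\mathbb E_+b+\kappa\Delta,\qquad\Delta=\mathbb E_+\big[\sigma(\theta b+u\cdot\varepsilon+\nu)-\sigma(\theta b+u'\cdot\varepsilon+\nu)\big].\tag{10}$$

On the data, where $\theta=\mu$, the residual $\pi=1/(1+e^{yF})$ is an even function of $\xi$ alone. Put $\bar\pi=\mathbb E\pi$. The gradient of a positive neuron has components
$$\begin{aligned}g\cdot v_0&=\kappa\mu\,\mathbb E\big[\pi\,\{\sigma'(\mu b+u\cdot\varepsilon+\nu)+\sigma'(-\mu b+u'\cdot\varepsilon+\nu)\}\big],\\ g\cdot v_{+,l}&=\kappa\,\mathbb E[\pi\,\varepsilon_l\,\sigma'(\mu b+u\cdot\varepsilon+\nu)],\\ g\cdot v_{-,l}&=-\kappa\,\mathbb E[\pi\,\varepsilon_l\,\sigma'(-\mu b+u'\cdot\varepsilon+\nu)],\end{aligned}\tag{11}$$
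and it has no other component in $V$. Since $\sigma'(s+X)+\sigma'(s-X)\ge1$ for $s\ge0$,
$$\tfrac12\kappa\mu\bar\pi\le g\cdot v_0\le2\kappa\mu\bar\pi.\tag{12}$$

Let $\chi_\rho(s)=\mathbb E\sigma''(s+\rho Z)$, with $Z$ standard normal. This is a symmetric unimodal probability density bounded by $1/4$. Hence
$$\chi_\rho(s)\le\min\Big\{\frac14,\frac1{2|s|}\Big\}\le\frac1{2+|s|}.\tag{13}$$

### B.4 Proof of Theorem 3

We work with the flow. In this proof $c$ and $C$ are absolute.

**Step 1: The weights $b$ and $u'$ are bounded.** On $V_0$ we have $G^\top G=s_0^2v_0v_0^\top$, where $s_0\ge\frac12\kappa\mu\bar\pi$ by (12). Thus $o\cdot v_0=\psi(s_0)\,g\cdot v_0/s_0$ lies in $[0,4]$, and $|b|\le4$. By (11) and convexity, $u'_l\,(g\cdot v_{-,l})\le0$. So $\|u'\|$ is nonincreasing, and $\mathbb E_+\|u'\|^2\le n/d$.

**Step 2: The noise weights are bounded independently of $\tau$.** We claim that, for a large absolute constant $\rho_0\ge2$,
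$$\chi_{\rho_0}(s+X)+\chi_{\rho_0}(s-X)\le2\chi_{\rho_0}(s)\qquad(|s|\le4\mu,\ X\in\mathbb R).\tag{14}$$
Indeed, as $\rho\to\infty$, the function $\rho\chi_\rho(\rho\,\cdot)$ and its first two derivatives converge uniformly to those of the normal density $\varphi$. For $|X|\le\rho/2$, use that $\varphi''<0$ on $[-3/4,3/4]$. For $|X|>\rho/2$, use $\varphi(1/4)<\varphi(0)$.

By (9), $F$ is $Dd^{-1/2}$-Lipschitz in $\xi$, so $\mathrm{Var}\,\pi\le D/d$. Now
$$P_\perp w\cdot g=\kappa\,\mathbb E\big[\pi\nu\,\{\sigma'(\mu b+u\cdot\varepsilon+\nu)-\sigma'(-\mu b+u'\cdot\varepsilon+\nu)\}\big].$$
Replace $\pi$ by $\bar\pi$ and $u'$ by $0$, and use Gaussian integration by parts. This gives
$$P_\perp w\cdot g\le\kappa\bar\pi\rho^2\big(\mathbb E_\varepsilon\chi_\rho(\mu b+u\cdot\varepsilon)-\chi_\rho(\mu b)\big)+D(d^{-1/2}+\|u'\|).$$

Call a positive neuron *regular* if $\|u'(0)\|\le d^{-1/4}$. For a regular neuron with $\rho=\rho_0$, (14) and $0\le q\le1/\tau$ give $\frac12\frac d{dt}\rho^2\le o(1)-\rho_0^2<0$. So regular neurons always have $\rho\le\rho_0$. The other positive neurons have mass $o(1)$ and norm at most $D$.

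**Step 3: A sharper amplification bound.** We have $F(\xi)=0$ by symmetry, so $|F(x)|\le2\kappa R$ and $\bar\pi\ge1/D$. For a regular neuron it follows that $\mathbb E[\pi\mathbf 1\{|\nu|\le\rho_0\}]\ge\bar\pi/2$. By the Paley–Zygmund inequality, $|u\cdot\varepsilon|\ge\|u\|/2$ with probability at least $3/16$. Therefore
$$P_+w\cdot g=\kappa\,\mathbb E\big[\pi\,(u\cdot\varepsilon)\{\sigma'(\mu b+u\cdot\varepsilon+\nu)-\sigma'(\mu b+\nu)\}\big]\ge c\kappa\bar\pi\frac{\|u\|^2}{1+\|u\|}.$$
Since $\mathbb E_+\|u\|^2\le2n$, at least a quarter of the positive neurons are regular and have $\|u\|\le2\sqrt n$. Put $Q=\kappa\bar\pi q_+$. Then (7) gives $\mathbb E_tQ\le C\sqrt n$.

**Step 4: The hidden weights are spread over many neurons.** Use Step 3, (8), (9) and Markov's inequality. For small $\tau$, with probability at least $1-\delta-o(1)$ over $t$,
$$Q\le C\sqrt n/\delta,\qquad\psi(s_+)^2\ge\tfrac34,\qquad\|W-O\|_F=o(1).$$
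Fix such a time. The class symmetry gives
$$2n\,\psi(s_+)^2=\mathbb E_+\|P_+o\|^2+\mathbb E_+\|P_-o\|^2.$$
The last term is $o(1)$ by Step 1, so $\mathbb E_+\|P_+o\|^2\ge n$. By (11), $\|P_+g\|\le\kappa\bar\pi$, so $\|P_+o\|\le Q$ for every positive neuron. Hence
$$\mathbb E_+\|u\|\ge\mathbb E_+\|P_+o\|-o(1)\ge n/Q-o(1)\ge c\delta\sqrt n.$$

**Step 5: The margin.** Sign symmetry and Khintchine's inequality give $\mathbb E_+\max(u\cdot\varepsilon,0)\ge c\,\mathbb E_+\|u\|$ for every $\varepsilon$. With probability $1-o(1)$ over $\xi$,
$$\mathbb E_+\nu^2=\frac{\|\xi\|^2}{d-r}\,\mathbb E_+\rho^2\le2\rho_0^2.$$
Insert $\max(s,0)\le\sigma(s)\le|s|+1$ into (10). This yields $yF(x)\ge\kappa(c\delta\sqrt n-C)$.

By Proposition 9, the logit difference of $\hat W$ at $x$ differs from $F(x)$ by $o(1)$ in probability. It is $2\kappa$-Lipschitz, because $\|\hat W\|_{\rm op}\le1$. The theorem follows for $n\ge C/\delta^2$ after adjusting the constants. ∎

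### B.5 Proof of Theorem 4

Here constants depend only on $n$ and $\kappa$. Put $\alpha=\|P_Vw^0\|$, so that $\mathbb E_+\alpha^2=4n/d$. Call a positive neuron *typical* if $\alpha\le1/(4n)$. The others have mass at most $e^{-cd}$. By the norm hypothesis, they contribute $o(1/d)$ to all first and second moments.

Let $\tilde b_k=b_k-\lambda_0\cdots\lambda_{k-1}b_0$. We prove by induction that all typical neurons $\omega,\omega'$ satisfy
$$0\le\tilde b_k(\omega)\le48\,\tilde b_k(\omega'),\qquad\|(u_k,u'_k)\|_\infty\le\alpha(1+\tilde b_k).\tag{15}$$
This holds at $k=0$. Suppose it holds through step $k$.

**Step 1: The residual is almost constant.** Let $b^*$ be the supremum of $\tilde b_k$ over typical neurons. By (15),
$$\mathbb E_+b\ge b^*/96-1,\qquad S^2:=\mathbb E_+(\|u\|^2+\|u'\|^2)\le C(1+b^*)^2/d.$$
Compare each term of $\Delta$ in (10) with $\mathbb E_+\sigma(\theta b+\nu)$. The Lipschitz bound gives $|\Delta|\le2S$. In the Taylor expansion the linear terms vanish by sign symmetry, so also $|\Delta|\le S^2/8$. Both bounds hold for all $\theta,\varepsilon,\xi$.

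The first bound gives $yF\ge cb^*-C$ on the data. Consequently
$$b^*\le C\big(1+\max\{0,\log(1/\mathcal L(W_k))\}\big)\le Cd^{1/3}.\tag{16}$$
The second bound then gives $|\Delta|\le Cd^{-1/3}$. Since $\log\pi$ is $1$-Lipschitz in $F$, we have $\pi\le2\bar\pi$ everywhere.

**Step 2: The hidden gradient is small.** Fix a typical neuron and let $v$ be any $v_{\pm,l}$. Average over $\varepsilon_l$ in (11), and write the resulting difference of $\sigma'$ as an integral of $\sigma''$. This gives
$$|g\cdot v|\le2\kappa\bar\pi\,\alpha(1+\tilde b)\,\sup_s\chi_\rho(s),$$
where the supremum is over $|s|\ge\mu|b|-n\alpha(1+\tilde b)$.

We have $\mu|b|\ge\tilde b-\frac14$ and $n\alpha\le\frac14$. So every such $s$ satisfies $2+|s|\ge(1+\tilde b)/2$. By (12) and (13),
$$|g\cdot v|\le4\kappa\bar\pi\alpha\le\frac{8\alpha}\mu\,g\cdot v_0.$$
The same argument applies at every earlier step.

**Step 3: The hidden update is small.** Put $g^\circ=g\cdot v_0/\sqrt{4n}>0$. At every step so far, each of the first $4n$ coordinates of $g$ lies in
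$$[(1-\vartheta)g^\circ,(1+\vartheta)g^\circ],\qquad\vartheta=8\sqrt{2n}\,\alpha/\mu\le\tfrac16.$$
Let $U^\circ$ be the value of $U_k$ on the history of $g^\circ$. Apply (1) with factor $1/(1-\vartheta)$. The updates of these $4n$ coordinates lie in $[(1-3\vartheta)U^\circ,(1+3\vartheta)U^\circ]$.

So the update $Y$ along $v_0$ lies in $[\sqrt n\,U^\circ,3\sqrt n\,U^\circ]$. The update along each $v_{\pm,l}$ has size at most
$$3\sqrt2\,\vartheta U^\circ=\frac{48}\mu\,\alpha\sqrt n\,U^\circ\le\alpha Y.$$
Since $\tilde b_{k+1}=\lambda_k\tilde b_k+Y$, the second part of (15) persists.

By (12), the histories $g^\circ$ of two typical neurons agree up to a factor $4$. So their values $U^\circ$ agree up to a factor $16$, and their values $Y$ up to a factor $48$. This completes the induction.

**Step 4: Conclusion.** By class symmetry $\|W_kP_H\|_F=S$, so (16) proves part 1. If $\mathcal L(W_k)\le1/2$, then (10) and $\Delta=o(1)$ force $\kappa\mu\,\mathbb E_+b\ge0.4$. Taking $\theta=-\mu$ in (10) gives $yF\le-0.4+o(1)<0$, which proves part 2. ∎

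## C Proofs of Supporting Propositions

### C.1 Proof of Proposition 5

Each of the first $4n$ coordinates of $yx$ lies between $\frac12\mu/\sqrt{4n}$ and $\frac32\mu/\sqrt{4n}$. The negative minibatch gradient of a neuron is its output sign times a positive combination of vectors $yx$. Its first $4n$ entries therefore have that sign and agree up to a factor $3$.

By (1), the corresponding entries of each row of $\tilde W_k$ have a common sign and agree up to a factor $9$. Any such vector $X\in\mathbb R^{4n}$ satisfies $\|X\|\le9|X\cdot v_0|$. Square this and sum over rows. ∎

### C.2 Proof of Proposition 6

Let $U$ be one of the stated symmetries, extended by the identity. The transformation $w(a,w^0)\mapsto Uw(a,U^{-1}w^0)$ fixes $W(0)$ and commutes with $G$ and $\psi$. By uniqueness it fixes $W(t)$. This proves the invariance, and shows that both Gram matrices commute with $U$.

The average of $U$ over $\mathcal G_i$ is $I-P_i$, so the Gram matrices commute with $P_i$. Their eigenspaces in $V_i$ are invariant under $\mathcal G_i$, so irreducibility makes them scalar there. The same argument applies to $V^\perp$. ∎

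### C.3 Proof of Proposition 7

Put $\Psi(s)=\int_0^s\psi$, and let $\Phi(M)$ be the sum of $\Psi$ over the singular values of $M$. By Lemma 10, $\Phi$ is convex and its gradient $\psi$ is $\tau^{-1}$-Lipschitz. Let $\Phi^*(W)=\sup_M\{\langle M,W\rangle-\Phi(M)\}$.

For any $G$ and $O=\psi(G)$, testing the supremum at $M=G+\tau(W-O)$ gives
$$\Phi^*(W)\ge\langle G,W\rangle-\Phi(G)+\tfrac\tau2\|W-O\|_F^2.\tag{17}$$
Equality holds at $W=O$. Taking $G=0$ gives $\Phi^*(W)\ge\frac\tau2\|W\|_F^2$.

Along the flow, define $\mathcal A$ by $\dot{\mathcal A}=\Phi^*(O)-\mathcal A$ and $\mathcal A(0)=\Phi^*(W(0))$. Jensen's inequality gives $\mathcal A(t)\ge\Phi^*(W(t))$. By (17),
$$\frac d{dt}(\mathcal L+\mathcal A)=\langle G,W\rangle-\Phi(G)-\mathcal A\le-\tfrac\tau2\|W-O\|_F^2.$$

All three claims follow once $\mathcal L+\mathcal A\le C$ at time zero. Clearly $\mathcal L(W(0))\le C$. All $d$ singular values of $W(0)$ equal $d^{-1/2}$. For $d\ge4$, (2) gives $\psi(s)\ge d^{-1/2}$ whenever $s\ge2\tau d^{-1/2}$. Therefore
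$$\mathcal A(0)\le d\,\sup_{s\ge0}\{sd^{-1/2}-\Psi(s)\}\le2\tau.\qquad∎$$

### C.4 Proof of Proposition 8

**Step 1: The sign.** On $\Omega_i$ we have $\langle a,e_y-p\rangle=2p_{\bar y_i}$ whenever $y\ne\bar y_i$. For $y=\bar y_i$ we have $z_i=0$. Thus
$$u\cdot g=2\kappa\,\mathbb E[p_{\bar y_i}(x)\,\sigma'(w\cdot x)\,u\cdot z_i].$$
The function $p_{\bar y_i}(x)\,\sigma'(w\cdot x-u\cdot z_i)$ of $x$ is $\mathcal G_i$-invariant, and the group average of $z_i$ is zero. We may therefore subtract $\sigma'(w\cdot x-u\cdot z_i)$ from $\sigma'(w\cdot x)$. This gives
$$u\cdot g=2\kappa\,\mathbb E\Big[p_{\bar y_i}(x)\,(u\cdot z_i)^2\int_0^1\sigma''(w\cdot x-\theta\,u\cdot z_i)\,d\theta\Big]\ge0.\tag{18}$$
In particular $\|u(t)\|\ge e^{-t}\|u(0)\|>0$.

**Step 2: The residual is bounded below.** Each logit is $\kappa$-Lipschitz, so
$$|\log p_{\bar y_i}(z+\xi)-\log p_{\bar y_i}(\xi)|\le2\kappa R.$$
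Since $\xi$ is independent of $y$ and $\mathcal L\le C$, we get $\mathbb E[-\log p_{\bar y_i}(\xi)]\le C$.

By Proposition 6, $p(\xi)$ depends only on $\|\xi\|$. Markov's inequality gives an event $\mathcal E$, determined by $\|\xi\|$ and of probability at least $1/2$, on which
$$\|\xi\|\le2\sqrt{d-r},\qquad p_{\bar y_i}(z+\xi)\ge c\quad\text{for all }\|z\|\le R.$$
Given $\|\xi\|$ on $\mathcal E$, the variable $w\cdot\xi$ is symmetric and unimodal, with variance at most $4\|w\|^2$. Chebyshev's inequality and unimodality give
$$\Pr(\mathcal E,\ |w\cdot\xi|\le1)\ge\frac c{1+\|w\|}.$$

**Step 3: Averaging over neurons.** We have $\mathbb E_\omega\|P_Vw\|^2\le r$ and $\mathbb E_\omega\|w\|^2\le C/\tau$. So at least half of $\Omega_i$ satisfies $\|P_Vw\|\le C$ and $\|w\|\le C/\sqrt\tau$.

For such a neuron, restrict (18) to $\mathcal E\cap\{|w\cdot\xi|\le1\}$, which is independent of $z$. On this event the argument of $\sigma''$ lies in a fixed compact interval. Hence $u\cdot g\ge c\sqrt\tau\,\mathbb E(u\cdot z_i)^2$. Irreducibility gives
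$$\mathbb E(u\cdot z_i)^2=\|u\|^2\,\frac{\mathbb E\|z_i\|^2}{\dim V_i}\ge c\|u\|^2.\qquad∎$$

### C.5 Proof of Proposition 9

**Step 1: Sampling neurons.** The vectors $w(t,\omega_j)$ are independent across $j$ and have norm at most $D$. The same is true of the vectors $g(t,\omega_j)$. So the Gram matrices of $\bar W$ and $\bar G$ have root-mean-square error at most $D/\sqrt m$ in Frobenius norm. So does $f_{\bar W}$ in $L^2(x)$. This proves the last two claims.

The proof of Lemma 10 gives $\|G(\bar W)-\bar G\|_F\le C\|f_{\bar W}-f_W\|_{L^2(x)}$. Also
$$\psi(\bar G)-\bar O=\bar G\,\big(q(\bar G^\top\bar G)-q(G^\top G)\big).$$
Since $\psi$ and $q$ are Lipschitz, $\mathbb E\|\psi(G(\bar W))-\bar O\|_F\le D/\sqrt m$.

**Step 2: Minibatches and momentum.** A single-example gradient has Frobenius norm at most $C\|x\|$. Hence $\mathbb E\|\hat G_k-G(W_k)\|_F\le C\sqrt{d/B}$. For $B\ge d$, it follows that $\mathbb E\|M_k\|_F\le C$, that $\mathbb E\|W_k\|_F\le D$, and that $\mathbb E\|W_{k+1}-W_k\|_F\le D\eta$. Expanding the momentum as a geometric sum gives
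$$\mathbb E\|M_k-G(W_k)\|_F\le D\big(\sqrt{d/B}+\eta+\beta^{k+1}\big).$$

**Step 3: Accumulating the errors.** The velocity of (5) is $D$-Lipschitz in time. So one Euler step for $\bar W$ has expected error at most $D\eta^2$. Thus $E_k=\mathbb E\|W_k-\bar W(k\eta)\|_F$ satisfies $E_0=0$ and
$$E_{k+1}\le(1+D\eta)E_k+D\eta\big(\eta+\sqrt{d/B}+m^{-1/2}+\beta^{k+1}\big).$$
Hence $E_k\le De^{DT}(\eta+\sqrt{d/B}+m^{-1/2})$ for $k\eta\le T$. Times between grid points add at most $D\eta$. Since $T\le1+\log d$, a large enough $A$ makes the total at most $1/d$. ∎

## D Proofs of Supporting Lemmas

**Lemma 10 (Regularity).** At every width, $\|g\|\le C$ and $G$ is $C$-Lipschitz in Frobenius norm. The map $M\mapsto\psi(M)$ is $\tau^{-1}$-Lipschitz in that norm, and it is the gradient of the convex function $\Phi$.

*Proof.* Every unit vector $v$ has $\mathbb E(v\cdot x)^2\le R^2+1$. Testing $g$ against $v$ and using Cauchy–Schwarz gives $\|g\|\le C$. For two networks, the same argument gives
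$$\|g-g'\|\le C\big(\|w-w'\|+\|f_W-f_{W'}\|_{L^2(x)}\big).$$
Also $\|f_W-f_{W'}\|_{L^2(x)}\le C\|W-W'\|_F$. This proves the claims about $G$.

For symmetric matrices $X,X'$ with eigenpairs $(x_i,v_i)$ and $(x_j',v_j')$, and any function $\phi$,
$$\|\phi(X)-\phi(X')\|_F^2=\sum_{i,j}\big(\phi(x_i)-\phi(x_j')\big)^2(v_i\cdot v_j')^2.$$
So scalar Lipschitz constants carry over to symmetric matrices. Apply this to the odd extension of $\psi$ and to
$$X=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$
Moreover $\Phi(M)=\frac12\mathrm{tr}\,\Psi(X)$ for the even extension of $\Psi$, which is convex and $C^1$. So $\Phi$ is convex with gradient $\psi(M)$. At infinite width, finitely many operators on $\mathbb R^d$ have a finite-dimensional joint range, so the same arguments apply. ∎

**Lemma 11 (Newton–Schulz is a filter).** Let $\mathsf p(x)=(3x-x^3)/2$, and suppose $\tau=s_{\max}(2/3)^N\le1$. Then $\psi(s)=\mathsf p^{\circ N}(\min(s/s_{\max},1))$ is a filter of resolution $\tau$.

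*Proof.* The polynomial $\mathsf p$ maps $[0,1]$ to itself, with $0\le\mathsf p'\le3/2$. This gives monotonicity, the Lipschitz bound and $\psi\le1$. For $0\le x<1$,
$$\frac{\mathsf p(x)}{1-\mathsf p(x)}=\frac{3-x^2}{2-x-x^2}\cdot\frac x{1-x}\ge\frac32\cdot\frac x{1-x}.$$
Iterating gives $\psi(s)/(1-\psi(s))\ge s/\tau$ for $s<s_{\max}$, and $\psi=1$ beyond that point. This proves the lower bound in (2). Finally, $q$ is continuous, is a polynomial on $[0,s_{\max}^2]$, and satisfies $q(t)=t^{-1/2}$ for larger $t$. So $q$ is Lipschitz. ∎
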